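# Fractional Packing in Ideal Clutters by Averaging Covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Matsuoka. In an ideal clutter with $n$ vertices and nonnegative capacities, a maximum fractional packing with at most $n$ edges can be found using at most $n$ minimizations over the clutter and $n^2$ minimizations over its blocker. We use a variant of Matsuoka's algorithm which maintains one optimal fractional cover and repeatedly averages it with another. The proof needs one lemma, and it works from the definition of ideality without blocking polyhedra or the duality theorem of linear programming. We also recover Matsuoka's time bound for fractional packing of dijoins in simple digraphs, without uncrossing.

## 1 Introduction

Let $\mathcal C=(V,\mathcal E)$ be a *clutter*, that is, a family $\mathcal E$ of pairwise incomparable subsets, called *edges*, of a set $V$ of $n$ *vertices*. We exclude the trivial cases $\mathcal E=\emptyset$ and $\mathcal E=\{\emptyset\}$. The minimal sets that meet every edge form the *blocker* $\mathcal B$. We write $\chi_S$ for the characteristic vector of $S\subseteq V$, and $x(S)$ for $x^\top\chi_S$.

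A *fractional cover* is a vector $z\in\mathbb R^V_+$ with $z(E)\ge1$ for all $E\in\mathcal E$. For capacities $w\in\mathbb R^V_+$, put
$$\tau(w)=\min\{w(B)\mid B\in\mathcal B\}.$$
The clutter is *ideal* if, for every $w\in\mathbb R^V_+$,
$$\tau(w)=\min\{z^\top w\mid z\text{ is a fractional cover}\}.\tag{1}$$
A *fractional packing* is a vector $y\in\mathbb R_+^{\mathcal E}$ of *multiplicities* with $\sum_E y_E\chi_E\le w$. Its *value* is $\sum_E y_E$.

We wish to find a fractional packing of maximum value when the clutter is given by two oracles, both taking nonnegative vectors as input. Oracle **MINC**, given $z$, returns an edge $E\in\mathcal E$ minimizing $z(E)$. Oracle **MINB**, given $w$, returns a set $B\in\mathcal B$ minimizing $w(B)$.

Combinatorial packing algorithms were given by Gabow and Manu [5] for arborescences and by Barahona [1] for $T$-joins. Matsuoka [11, Theorem 3.8 and Corollary 3.9] extended them to all ideal clutters, with bounds of $n$ calls to MINC, $n^2$ calls to MINB, and $n$ edges in the packing. His algorithm chooses an edge, finds its multiplicity by Newton's method, and repeats. The analysis follows the point $w/\tau(w)$ down a chain of faces of a blocking polyhedron, as in the algorithmic Carathéodory theorem of Grötschel, Lovász and Schrijver [6]. It draws on Fulkerson's blocking theory [3] and Lehman's width–length inequality [9]. We know of no other proof of the general theorem.

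In this paper we prove the same bounds (Theorem 3.2). The greedy outline and the Newton step are taken from [11]. Our contribution is to make the cost vector passed to MINC an optimal solution of (1), and to use its optimality as the invariant of the algorithm. No faces have to be recorded. Moreover, a vertex that runs out of capacity simply supplies another optimal cover, so it is not a separate case.

Section 2 collects three elementary observations. Section 3 contains the algorithm and the proof, followed by a comparison with [11]. Section 4 treats dijoins.

## 2 Preliminaries

From now on $\mathcal C$ is ideal. A fractional cover $z$ is *$w$-optimal* if it minimizes the cost $z^\top w$. We use ideality in only one way: if MINB returns $B$ for $w$, then $\chi_B$ is $w$-optimal. An edge $E$ is *tight* for $z$ if $z(E)=1$.

The following facts are standard. The second is the scaling argument that underlies the width–length inequality.

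**(a)** *A fractional packing of value $\tau(w)$ is maximum.* Indeed, every fractional packing $y$ and every $B\in\mathcal B$ satisfy $\sum_E y_E\le\sum_E y_E|B\cap E|\le w(B)$.

**(b)** *If $z$ is $w$-optimal and $z^\top w>0$, then an edge $E$ minimizing $z(E)$ is tight for $z$.* Otherwise $z/z(E)$ would be a cheaper fractional cover.

**(c)** *An edge is tight for the average of two fractional covers if and only if it is tight for both.* This holds because each cover gives the edge weight at least $1$.

## 3 Fractional Packing by Averaging

Let $z$ be $w$-optimal and let $E$ be tight for $z$. We pack $E$ until a cover $z'$ with $z'(E)>1$ becomes as cheap as $z$. We then replace $z$ by the average of $z$ and $z'$, and repeat.

### 3.1 Computation of a Second Optimal Cover

Write $w_\lambda=w-\lambda\chi_E$. The following procedure is the Newton (Dinkelbach) iteration of [11, Section 3.1], started from an artificial cover.

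**Line Search**

**Input:** Capacities $w\ge\mathbf 0$, a $w$-optimal cover $z$, and an edge $E$ tight for $z$.

**Step 0:** Choose $v\in E$ with $w(v)$ smallest. Set $\alpha\leftarrow w(v)$ and $z'\leftarrow z+\chi_{\{v\}}$.

**Step 1:** Call MINB on $w_\alpha$ to obtain $B$. If $w_\alpha(B)=z^\top w_\alpha$, return $(\alpha,z')$.

**Step 2:** Set $\alpha\leftarrow\dfrac{w(B)-z^\top w}{|B\cap E|-1}$ and $z'\leftarrow\chi_B$. Go to Step 1.

**Lemma 3.1.** *After at most $|E|$ calls to MINB, Line Search returns a number $\alpha\ge0$ with $w_\alpha\ge\mathbf 0$ and a fractional cover $z'$ with $z'(E)>1$, such that both $z$ and $z'$ are $w_\alpha$-optimal.*

*Proof.* We claim that whenever Step 1 begins,
$$0\le\alpha\le w(v),\qquad z'(E)>1,\qquad z'^\top w_\alpha=z^\top w_\alpha .\tag{2}$$
This holds after Step 0, since $w_\alpha(v)=0$. Given (2), we have $w_\alpha\ge\mathbf 0$, and $\chi_B$ is $w_\alpha$-optimal. If the test in Step 1 succeeds, then $z$ and $z'$ are therefore $w_\alpha$-optimal too.

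If the test fails, the affine function
$$\lambda\ \mapsto\ w_\lambda(B)-z^\top w_\lambda=\bigl(w(B)-z^\top w\bigr)-\lambda\bigl(|B\cap E|-1\bigr)$$
is negative at $\alpha$. It is nonnegative at $0$, because $z$ is $w$-optimal. Hence $|B\cap E|\ge2$, and Step 2 replaces $\alpha$ by the root $\alpha'\in[0,\alpha)$ of this function. This preserves (2).

Suppose that the next set $B'$ also fails the test. Then
$$w_{\alpha'}(B')<z^\top w_{\alpha'}=w_{\alpha'}(B),\qquad\text{whereas}\qquad w_\alpha(B')\ge w_\alpha(B).$$
Since $w_{\alpha'}-w_\alpha$ is a positive multiple of $\chi_E$, this forces $|B'\cap E|<|B\cap E|$. So the test fails at most $|E|-1$ times. $\square$

### 3.2 The Averaging Algorithm

**Packing by Averaging**

**Input:** Capacities $w\ge\mathbf 0$.

**Step 0:** Call MINB on $w$ to obtain $B$. Set $z\leftarrow\chi_B$ and $y\leftarrow\mathbf 0$.

**Step 1:** If $z^\top w=0$, return $y$. Otherwise call MINC on $z$ to obtain $E$.

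**Step 2:** Run Line Search on $(w,z,E)$ to obtain $(\alpha,z')$.

**Step 3:** Set $y_E\leftarrow y_E+\alpha$, $\ w\leftarrow w-\alpha\chi_E$, and $z\leftarrow(z+z')/2$. Go to Step 1.

**Theorem 3.2.** *For an ideal clutter with $n$ vertices and any nonnegative capacities, a maximum fractional packing with at most $n$ positive multiplicities can be found with at most $n$ calls to MINC and at most $n^2$ calls to MINB.*

*Proof.* If $n=1$, the only edge is $V$, and we return $y_V=w(V)$ without any call. For $n\ge2$ we run the algorithm above.

*Correctness.* Whenever Step 1 begins, $w\ge\mathbf 0$ and $z$ is $w$-optimal. This is true initially. If it is true at the start of an iteration, then $E$ is tight by (b), so Lemma 3.1 applies. It remains true after Step 3, because the average of two optimal covers is optimal.

Each iteration raises the value of $y$ by $\alpha$ and lowers the optimal cost by $z^\top w-z^\top w_\alpha=\alpha$. When the optimal cost reaches $0$, the value of $y$ therefore equals the initial $\tau(w)$. The remaining capacities are nonnegative, so $y$ is a fractional packing. It is maximum by (a).

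*Number of calls.* Let $L(z)\subseteq\mathbb R^V$ be the linear span of the characteristic vectors of the edges tight for $z$. By (c), the space $L\bigl((z+z')/2\bigr)$ is contained in $L(z)$ and is orthogonal to $z'-z$. The vector $\chi_E\in L(z)$ is not orthogonal to $z'-z$, since $z'(E)>1=z(E)$. Thus $L(z)$ shrinks in every iteration and loses $\chi_E$.

Consequently there are at most $n$ iterations, and they use distinct edges $E_1,\dots,E_k$. Each iteration calls MINC once and changes at most one multiplicity. At most one $E_i$ equals $V$, so by Lemma 3.1 the number of calls to MINB is at most
$$1+\sum_{i=1}^k|E_i|\le1+n+(n-1)^2\le n^2.\qquad\square$$

The algorithm performs $O(n)$ arithmetic operations per oracle call. For rational input, the numbers keep polynomial size. Indeed, $z^\top w=\tau(w)$ is a sum of entries of $w$, so an iteration multiplies a common denominator of these entries by at most $n$. After $k$ iterations, the entries of $z$ are multiples of $2^{-k}$ and are at most $k+1$.

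### 3.3 Comparison with Matsuoka's Scheme

The scheme in [11] stores the set $W$ of vertices of zero capacity and a family $\mathcal D$ of minimum capacity members of $\mathcal B$. It calls MINC on $\chi_W+\sum_{D\in\mathcal D}\chi_D$, and Matsuoka notes that other positive coefficients would also work. Our $z$ is a combination of this kind, scaled to be an optimal cover. This shortens the proof in three places.

* The invariant for $\mathcal D$ and the proof that the chosen edge lies in the current face [11, Lemmas 3.5 and 3.6] reduce to convexity and (b).
* The cover $z+\chi_{\{v\}}$ removes the distinction between enlarging $W$ and enlarging $\mathcal D$, both from the algorithm and from the dimension count [11, Lemma 3.7].
* We count the dimension of a linear span and never divide by $\tau(w)$, so the last iteration is like the others. The blocking polyhedron and the description of multiplicities in terms of it [11, Theorem 2.1, Lemmas 2.2 and 3.3, Corollary 3.4] are not needed.

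We also start from a minimum cover, whereas the scheme in the technical report [11] starts from $\mathcal D=\emptyset$. With that start, unfavorable ties can cause $n+1$ calls to MINC. This is why Theorem 3.2 is proved for a variant of the scheme.

For an example, take the ideal clutter of minimal node covers of the $8$-cycle on $\mathbb Z_8$, with all capacities $1$. Its blocker consists of the sets $B_i=\{i,i+1\}$. The edge $F_i=\{i,i+1,i+3,i+4,i+6\}$ contains $B_i$ and $B_{i+3}$, and meets every other $B_j$ once. For $k=0,\dots,6$ in turn, that scheme may choose $F_{3k}$, give it multiplicity $0$, and add $B_{3k}$ to $\mathcal D$. It then needs at least two more iterations to reach the value $2$.

## 4 Application — Packing Dijoins

Let $G=(N,A)$ be a simple digraph that is weakly but not strongly connected. A *dicut* is the set of arcs entering a nonempty proper subset of $N$ that no arc leaves. A *dijoin* is a minimal arc set meeting every dicut.

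In this section only, we use the following known results.

* The dijoins form an ideal clutter on $A$, whose blocker consists of the minimal dicuts. Indeed, the clutter of minimal dicuts is ideal by the Lucchesi–Younger theorem [10], and taking blockers is an involution [2] that preserves ideality [3, 9].
* A minimum cost arc set meeting all dicuts can be found in $O(|A||N|^2)$ time [4]. It can be made minimal within the same bound, by one strong connectivity test per arc.
* A minimum capacity dicut can be found in $O(|A||N|\log(|N|^2/|A|))$ time, by adding reverse arcs of infinite capacity and applying [7]. Logarithms are understood to be at least $1$.

Our proofs never use the minimality of the sets returned by MINB, so any minimum capacity dicut may serve as its answer.

Matsuoka sharpens the count of dicut computations by representing $\mathcal D$ as a cross-free family. We use a rank bound instead, which holds for every ideal clutter. Rank arguments of a similar kind are used for packing branchings, for example in [8].

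**Lemma 4.1.** *Suppose that the characteristic vectors of the sets returned by MINB lie in a linear space of dimension $d$. Then all but at most $d$ runs of Line Search make just one call to MINB.*

*Proof.* Let $z_0$ be the initial cover, and let $E_i$ and $z'_i$ be the edge and the second cover of iteration $i$. By (c), each $E_j$ is tight for $z_0$ and for all $z'_i$ with $i<j$. Hence $(z'_i-z_0)^\top\chi_{E_j}$ is zero for $i<j$ and positive for $i=j$. The vectors $z'_i-z_0$ are therefore linearly independent. If run $i$ makes more than one call, then both $z'_i$ and $z_0$ come from MINB, so $z'_i-z_0$ lies in the given space. $\square$

We now obtain the bound of [11, Theorem 4.1].

**Theorem 4.2.** *For $G$ as above and nonnegative arc capacities, a maximum fractional packing of at most $|A|$ dijoins can be found in $O(|A|^2|N|^2+|A||N|^3\log(|N|^2/|A|))$ time.*

*Proof.* The characteristic vector of the dicut entering $U$ has entry $\chi_U(v)-\chi_U(u)$ on the arc $(u,v)$. So Lemma 4.1 applies with $d\le|N|$.

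By minimality, each arc of a dijoin is the only arc of that dijoin in some dicut. A dicut meets every cycle of the underlying undirected graph in an even number of arcs. Hence a dijoin is a forest and has fewer than $|N|$ arcs.

Theorem 3.2 and Lemmas 3.1 and 4.1 now give at most $|A|$ calls to MINC and at most $1+|A|+|N|^2=O(|N|^2)$ calls to MINB. Multiplying by the running times above gives the bound. $\square$

## 5 Conclusions

We have proved Matsuoka's bounds for fractional packing in ideal clutters by maintaining a single optimal fractional cover. A line search produces a second optimal cover, and averaging the two lowers the rank of the tight edges. For dijoins in simple digraphs, a second rank count gives the known running time.
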